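\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{rem}[lem]{Remark}

\title{The number of equilibria of a Gaussian multi-player game with heterogeneous players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a game with $n$ players and a fixed number $m\ge2$ of strategies, in which a payoff depends on the player, on her strategy, and on how many opponents use each strategy. When the payoffs are independent standard normal variables, we prove that with probability tending to one the game has $\exp((c_m+o(1))n^{2/3})$ Nash equilibria, with an explicit constant $c_m$, and that in every equilibrium the number of randomizing players is of order $n^{2/3}$. For two strategies we also let the players share a common Gaussian payoff component of fixed relative variance $\gamma$. The typical number of equilibria is then $\exp(n^{\alpha+o(1)})$ with $\alpha=2/(3-\min(\gamma,1))$, so there is a transition at $\gamma=1$.
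\end{abstract}

{\small\textbf{Key words and phrases.} random polynomials, evolutionary game theory, anonymous games, Nash equilibria, Gaussian process.

\textbf{AMS subject classification.} 60G15, 91A06, 91A22.}

\section{Introduction}
\subsection{Motivation}
In this paper, we count the equilibria of the following random game. There are $n$ players and $m$ strategies. Player $i$ receives $a^i_{s,k}$ when she uses strategy $s$ and $k=(k_1,\dots,k_m)$ lists how many of her opponents use each strategy. A \emph{profile} $p=(p_1,\dots,p_n)$ assigns to each player a probability vector on the strategies. The expected payoff of strategy $s$ to player $i$ is the random polynomial
\begin{equation}\label{eq:u}
u^i_s(p)=\sum_{k_1+\dots+k_m=n-1}a^i_{s,k}\,[z^k]\prod_{j\ne i}(p_{j1}z_1+\dots+p_{jm}z_m),
\end{equation}
where $[z^k]$ extracts a coefficient. The profile is a \emph{(Nash) equilibrium} if every $p_i$ is supported on maximizers of $s\mapsto u^i_s(p)$. We write $N_n$ for the number of equilibria. The payoffs are
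\begin{equation}\label{eq:a}
a^i_{s,k}=\xi^i_{s,k}+\sqrt\gamma\,\xi^0_{s,k},
\end{equation}
where the $\xi^i_{s,k}$, $0\le i\le n$, are independent standard normal variables and $\gamma\ge0$ is fixed.

Our first motivation is the theory of random evolutionary games, which asks how many equilibria a typical multi-player interaction has \cite{GT,DH16}. Most of this theory concerns a single population of identical players. With two strategies, the internal equilibria are then the positive zeros of $\sum_k\binom{n-1}{k}a_kx^k$. For independent standard normal $a_k$, their mean number is asymptotic to $\sqrt{n/2}$ \cite{CDP22}. Can, Duong and Pham \cite{CDP} proved that the probability of having none decays exponentially in $\sqrt n$, by comparing the polynomial with the stationary Gaussian process of correlation $\ee^{-t^2/4}$. Their paper is our starting point.

In applications the members of a group usually differ. Duong and Han \cite{DH23} let payoffs depend on the order of the opponents, still within one population. Song, Duong and Han \cite{SDH} treat two and three populations with pairwise interactions. The model \eqref{eq:u}--\eqref{eq:a} keeps the group interaction of \cite{CDP} and draws each participant from a population with its own payoffs; see Section~\ref{sec:app}. After rescaling, the game of \cite{CDP} corresponds to $m=2$ and $\gamma=\infty$.

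Our second motivation is the study of Nash equilibria in large games. Games of the form \eqref{eq:u} are called \emph{anonymous} \cite{Bl,DP}. Their equilibria can be approximated efficiently \cite{DP,CDS}, but are PPAD-hard to compute to high accuracy \cite{CDO}. For random games without this structure, the distribution of the number of pure equilibria is well understood \cite{RS,ACSZ}. Once mixed equilibria are included, the classical results concern the expected number \cite{BW,Mc,MB}, which need not describe a typical game. We know of no earlier result on the typical number of equilibria of the game \eqref{eq:u}--\eqref{eq:a}, even on the order of its logarithm.

\subsection{The main results of the paper}
Let $h(r)=-r\log r-(1-r)\log\frac{1-r}{2}$. For measurable $r:[0,1]\to[0,1]$, put
\[
S(r)=\int_0^1h(r(q))\,dq,\qquad V(r)=\int_0^1(1+r(q))\,q(1-q)\,dq,\qquad \Theta=\sup_r\frac{S(r)}{V(r)^{1/3}}.
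\]
Let $E_m$ be the expected maximum of $m$ independent standard normal variables.

\begin{theo}\label{th1}
Fix $m\ge2$ and let $\gamma=0$.
\begin{itemize}
\item[(i)] As $n\to\infty$,
\[
\frac{\log N_n}{n^{2/3}}\longrightarrow c_m:=\Theta\left(\frac{(m-1)E_m^2}{8\pi}\right)^{1/3}\quad\text{in probability.}
\]
\item[(ii)] There are $c,C>0$, depending only on $m$, such that with probability tending to one the following holds in every equilibrium. The number of players who randomize lies between $cn^{2/3}$ and $Cn^{2/3}$, and at most $Cn^{7/12}$ players use more than two strategies.
\end{itemize}
\end{theo}

In particular, a typical game with $\gamma=0$ has neither a pure nor an internal equilibrium. For a given value of $V$, the entropy $S$ is maximized by $r(q)=(1+2\ee^{\lambda q(1-q)})^{-1}$ for some $\lambda$. Thus $\Theta$ is a maximum in one variable. Numerically, $\Theta\approx1.83$, $c_2\approx0.43$ and $c_3\approx0.70$.

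Our second theorem shows how the exponent $2/3$ changes as the players become alike.

\begin{theo}\label{th2}
Let $m=2$ and fix $\gamma\ge0$. As $n\to\infty$,
\[
\frac{\log\log N_n}{\log n}\longrightarrow\frac{2}{3-\min(\gamma,1)}\quad\text{in probability.}
\]
\end{theo}

The exponent reaches one when the correlation $\gamma/(1+\gamma)$ between the payoffs of two players reaches $1/2$.

The mechanism behind Theorem~\ref{th1} is the following. If the strategy counts fluctuate on a scale $w$, each player sees her payoffs smoothed on that scale, and the process of \cite{CDP} appears. About $n/w$ players are then nearly indifferent between two strategies. Half of them must randomize, while each of the others has three consistent choices. These same players create the fluctuations, so $w^2\asymp n/w$ and $n/w\asymp n^{2/3}$.

The smoothing effect of randomization was used to construct approximate equilibria by Goldberg and Turchetta \cite{GoT} and by Cheng, Diakonikolas and Stewart \cite{CDS}; the scale $n^{-1/3}$ already occurs in \cite{CDS}. We use the Fourier transform of the law of the counts, as in \cite{DKS}, and a covering theorem from \cite{DKT}.

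\subsection{Organization of the paper}
Section~\ref{sec:pre} collects the estimates and the fixed point lemma shared by both proofs. Theorems~\ref{th1} and~\ref{th2} are proved in Sections~\ref{sec:p1} and~\ref{sec:p2}. Section~\ref{sec:sum} lists open questions, and Section~\ref{sec:app} relates the model to the replicator dynamics.

\section{Preliminaries}\label{sec:pre}
Constants $c,C$ depend only on fixed parameters. We write $\tO(x)$ for $O(x\log^Cn)$, and w.h.p.\ for ``with probability tending to one''. Put $d=m-1$ and $\Lambda=(\log n)^{m+2}$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Extend the arrays $\xi^i_s$ by independent standard normal variables to all $k\in\mathbb Z^m$ with $\sum k_s=n-1$. For a square-summable $P=\sum P_kz^k$ indexed by these $k$, put $\langle a,P\rangle=\sum a_kP_k$. We write $\|P\|^2=\int|P|^2$, where the integral is over the torus $|z_1|=\dots=|z_m|=1$ with its uniform probability measure. Given a profile, let
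\[
\ell_i=\sum_sp_{is}z_s,\qquad Q=\prod_i\ell_i,\qquad Q_i=Q/\ell_i,\qquad Q_{ij}=Q/(\ell_i\ell_j).
\]
Then $u^i_s=\langle a^i_s,Q_i\rangle$. We call $Q$ the \emph{generating function} of the profile. For a pair of strategies $e=\{s,t\}$, define
\[
\omega_e=\sum_ip_{is}p_{it},\qquad \rho_e=\frac{\|(z_s-z_t)Q\|}{\|Q\|}\le\sqrt2,\qquad \rho=\max_e\rho_e.
\]
On the torus we have $\bar\ell_i=\sum_tp_{it}/z_t$, and we set
\[
\eta_i=1-|\ell_i|^2=\sum_{s<t}p_{is}p_{it}|z_s-z_t|^2,\qquad \Omega=\sum_i\eta_i,\qquad \Delta=\max_{s,t}|z_s-z_t|.
\]
We will repeatedly use the identity
\begin{equation}\label{eq:id}
Q_i=Q\bar\ell_i+Q_i\eta_i.
\end{equation}

\begin{lem}\label{lem:F}
The following hold uniformly in $n$ and in the profile.
\begin{itemize}
\item[(i)] $\|Q\|^2\ge cn^{-d/2}$, $\ \sum_e\omega_e\rho_e^2\le C$, and $\sum_i\|Q_i\eta_i\|^2\le C\|Q\|^2$.
\item[(ii)] For fixed $l\ge0$ and $R\in\{Q,Q_i,Q_{ij}\}$, we have $\|\Delta^lR\|\le C\rho^l\|Q\|$.
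\item[(iii)] $\sum_e\omega_e\rho_e^2\to d/2$ as $\rho\to0$.
\item[(iv)] If $m=2$, then $\rho\asymp(1+\omega_{\{1,2\}})^{-1/2}$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\mathcal T$ be a spanning tree on the strategies with maximal total weight $\sum\omega_e$. The angles $\theta_e=\arg(z_s/z_t)\in[-\pi,\pi]$, $e\in\mathcal T$, are independent and uniform. The weight of any pair is at most that of each edge on the tree path joining it. Hence $\Omega\asymp\sum_{e\in\mathcal T}\omega_e\theta_e^2$.

We have $|R|^2\le\ee^{2-\Omega}$. Also $|Q|^2\ge1-\Omega\ge1/2$ on the box $|\theta_e|\le c(1+\omega_e)^{-1/2}$, $e\in\mathcal T$. Therefore
\begin{equation}\label{eq:tree}
\|Q\|^2\asymp\int\ee^{-\Omega/2}\asymp\prod_{e\in\mathcal T}(1+\omega_e)^{-1/2},\qquad \rho_e^2\ge\frac{c}{1+\omega_e}\quad(e\in\mathcal T).
\end{equation}
Now $\sum_e\omega_e\rho_e^2=\int\Omega|Q|^2/\|Q\|^2$ and $\sum_i|Q_i\eta_i|^2\le\Omega\ee^{2-\Omega}$. This gives (i) and (iv).

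If $\rho$ is bounded below, (ii) follows from $\Delta\le2$. If $\rho$ is small, \eqref{eq:tree} gives $\omega_e\ge c\rho^{-2}$ on $\mathcal T$. So $\Delta^2\le C\rho^2\Omega$, and (ii) follows again.

For (iii), fix a large $K$. On $\{\Omega\le K\}$ we have $\eta_i\le\Delta^2\le CK\rho^2$. Thus, on this set, $|Q|^2=(1+o(1))\ee^{-\Omega}$ and $\Omega=(1+o(1))\Omega_0$, where $\Omega_0$ is a positive definite quadratic form in the $d$ tree angles. By \eqref{eq:tree}, the complement contributes $O(K\ee^{-K/2})\|Q\|^2$ to $\int(1+\Omega)|Q|^2$. Since $\int_{\R^d}\Omega_0\ee^{-\Omega_0}=\frac d2\int_{\R^d}\ee^{-\Omega_0}$, letting $K\to\infty$ proves (iii).
\end{proof}

\begin{rem}
For small $\rho$, the number $2\rho_e^2$ approximates the effective resistance across $e$ in the network with conductances $\omega_e$. Part (iii) is a form of Foster's theorem \cite{Fo}.
\end{rem}

The next result is due to Daskalakis, Kamath and Tzamos \cite{DKT}; see \cite{DKS} for a sharper bound.

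\begin{lem}\label{lem:cover}
For fixed $m$, $n\ge2$ and $0<\delta<1/2$, the laws of sums of $n$ independent random standard basis vectors of $\R^m$ can be covered by $n^C\exp(C\log^{m+2}(1/\delta))$ balls of radius $\delta$ in total variation.
\end{lem}

After doubling the radius, the centres can be taken to be such laws themselves.

\begin{lem}\label{lem:unif}
Fix $B$ and a deterministic family of at most $n^B$ unit vectors. Consider linear combinations $P$, with coefficients at most $n^B$ in modulus, of at most $B$ vectors of degree $n-1$. Each of these vectors either belongs to the family or has the form $z^kR$, where $\sum|k_s|\le B$ and $R$ is a generating function of at most $n$ players. Then w.h.p.
\[
|\langle a,P\rangle|\le\Lambda\|P\|+n^{-B}
\]
for all such $P$ and for all the arrays $a=\xi^i_s$ and $a=a^i_s$.
\end{lem}
\begin{proof}
Discretize the coefficients and, by Lemma~\ref{lem:cover}, the generating functions, with accuracy $n^{-B'}$. This leaves $\ee^{O(\Lambda)}$ vectors. A Gaussian union bound gives $|\langle a,P\rangle|\le\Lambda\|P\|$ for all of them. W.h.p.\ all entries $a_k$ with $\min k_s\ge-B$, and all pairings with the given family, are at most $\log n$ in modulus. So the discretization error is below $n^{-B}$ if $B'$ is large.
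\end{proof}

We always take $B$ large enough for the applications below.

We next describe the payoffs near a prescribed mean and covariance. Let $H=\{x\in\R^m:\sum x_s=0\}$, let $I$ be the identity on $H$, and let $\bar p=(1/m,\dots,1/m)$. Write $\mathbf 1_s$ for the basis vectors and $v_e=\mathbf 1_s-\mathbf 1_t$ for $e=\{s<t\}$. The tensors $v_e^{\otimes2}$ form a basis of the symmetric $2$-tensors on $H$, and their sum is $mI$. Let $\kappa_j(p)$ be the $j$th cumulant tensor of the vector of strategy counts, so that $\kappa_2=\sum_e\omega_ev_e^{\otimes2}$.

Let $n^c\le w\le\sqrt n$, and let $\mu\in\R^m$ have coordinate sum $n$. For $x\in H$, define a function on the torus by
\[
\Gamma_x(\ee^{\ii\theta})=\exp\big(\ii(\mu+wx)\cdot\theta-w^2|\theta|^2/2\big),\qquad\theta\in H,\ |\theta|\le1,
\]
extended by homogeneity of degree $n-1$ and by zero elsewhere. Put
\[
U^i_s(x)=\langle a^i_s,\Gamma_x\rangle/\|\Gamma_0\|.
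\]
For $\gamma=0$ these are independent, stationary, isotropic Gaussian fields on $H$ of variance one. Their correlation is $\ee^{-|x|^2/4}$ up to an error $O(\ee^{-w^2/2})$, and the same error bound holds for its derivatives. At a given point, derivatives of odd order are independent of those of even order.

Let $\zeta=(x,Y,T)$ consist of a vector, a symmetric $2$-tensor and a symmetric $3$-tensor on $H$. Set
\begin{gather*}
\cD_\zeta=x\cdot\nabla+\tfrac12Y\cdot\nabla^2+\tfrac16T\cdot\nabla^3,\qquad
L^i_s(p_i,\zeta)=(w-\partial_{p_i-\bar p}+\cD_\zeta)U^i_s(0),\\
\cE(p,\zeta)=w^{-2}\big(\kappa_1(p)-\mu-x,\ \kappa_2(p)-w^2I-wY,\ \kappa_3(p)-w^2T\big).
\end{gather*}

\begin{lem}\label{lem:exp}
Let $w$ be deterministic and let $\mu$ range over a deterministic set of at most $n^C$ points. W.h.p., whenever $|\zeta|\le1$ and $\cE(p,\zeta)=0$, we have for all $i,s$
\[
\big|w\,u^i_s(p)/\|\Gamma_0\|-L^i_s(p_i,\zeta)\big|\le w^{-1/2}.
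\]
\end{lem}
\begin{proof}
Factor out of $\ell_j$ the variable with the largest coefficient. This shows that the derivatives of orders $2,3,4$ of $\log\ell_j(\ee^{\ii\theta})$ near $0$ are $O(\sum_{s<t}p_{js}p_{jt})$. Moreover $\sum_e\omega_e=O(w^2)$. For $\theta\in H$ with $|\theta|\le w^{-1}\log n$, Taylor's formula therefore shows that
\[
P=Q_i-\big(1+w^{-1}(\cD_\zeta-\partial_{p_i-\bar p})\big)\Gamma_x\big|_{x=0}
\]
satisfies $|P|=\tO(w^{-2})|\Gamma_0|$.

Since $\kappa_2\ge w^2I/2$, every cut of the set of strategies has weight at least $cw^2$. Hence so does every edge of $\mathcal T$, and $\Omega\ge cw^2\Delta^2$. So $|P|\le\exp(-c\log^2n)$ on the rest of the torus. Thus $\|P\|=\tO(w^{-2})\|\Gamma_0\|$, and Lemma~\ref{lem:unif} applies.
\end{proof}

Our last lemma produces exact equilibria. Fix $0<\varepsilon\le1$. An \emph{error} is a vector in $[-w^{-1/2},w^{-1/2}]^m$. A strategy $s$ is \emph{robust} for player $i$ if it is the unique maximizer of $L^i(\mathbf 1_s,\zeta)+\text{error}$ for all $|\zeta|\le\varepsilon$ and all errors. An \emph{instruction} treats each player in one of three ways:
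\begin{itemize}
\item it leaves her free;
\item it prescribes a robust pure strategy;
\item it prescribes the support $\{s,t\}$, provided that $s$ and $t$ are both robust and that no third strategy maximizes $L^i(p_i,\zeta)+\text{error}$ for any $p_i$, any $|\zeta|\le\varepsilon$ and any error.
\end{itemize}
A pair $(p,\zeta)$ with $|\zeta|\le\varepsilon$ is \emph{compliant} if $p$ has the prescribed supports and each $p_i$ is supported on the maximizers of $L^i(p_i,\zeta)$ plus some error.

\begin{lem}\label{lem:fix}
Assume the conclusion of Lemma~\ref{lem:exp} and fix an instruction. Suppose that an invertible linear map $\cA$ satisfies $|\zeta-\cA^{-1}\cE(p,\zeta)|\le\varepsilon$ for all compliant pairs. Then the game has an equilibrium with the prescribed supports.
\end{lem}
\begin{proof}
Let $\tilde u^i_s(p,\zeta)$ be the point closest to $w\,u^i_s(p)/\|\Gamma_0\|$ in the interval with centre $L^i_s(p_i,\zeta)$ and radius $w^{-1/2}$. It is continuous in $(p,\zeta)$. Define a correspondence on pairs with $|\zeta|\le\varepsilon$ as follows. Free players choose best replies to $\tilde u^i$. Players with a prescribed pure strategy choose it. Players with prescribed support $\{s,t\}$ choose \emph{worst} replies to $\tilde u^i$ among mixtures of $s$ and $t$. Finally, $\zeta$ is sent to the projection of $\zeta-\cA^{-1}\cE(p,\zeta)$ onto the ball of radius $\varepsilon$.

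Kakutani's theorem gives a fixed point. There, a player with prescribed support $\{s,t\}$ cannot be pure, by robustness. So she is indifferent between $s$ and $t$, and both are best replies. Hence the fixed point is compliant. The projection is then inactive, so $\cE(p,\zeta)=0$. By Lemma~\ref{lem:exp}, $\tilde u=wu/\|\Gamma_0\|$, and $p$ is an equilibrium.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{sec:p1}
In this section $\gamma=0$. We first exclude profiles that fluctuate too little. We then count the possible supports and the equilibria with given supports. Finally we construct enough equilibria to match this count. Integration by parts gives
\begin{equation}\label{eq:beta}
\beta:=\int_\R\varphi^2\,\Phi^{m-2}=\frac{E_m}{m(m-1)}.
\end{equation}

\subsection{Negligible profiles}
Call $p$ a \emph{near-equilibrium} if every strategy that a player uses is within $n^{-2m}$ of her best payoff. By Lemma~\ref{lem:cover}, we can divide the profiles into $\ee^{O(\Lambda)}$ measurable \emph{cells}. In each cell, the coefficients of $Q$ are within $n^{-6m}$ in $\ell^1$ of those of a fixed generating function $Q^0$. From now on $\rho_e$ is computed from $Q^0$. Its variation in the cell is $O(n^{-2})$, which is negligible below.

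For a given cell, define the matrices
\[
A^i_{st}=\langle a^i_s,Q^0/z_t\rangle/\|Q^0\|.
\]
Their rows are independent and identically distributed, and consist of standard normal variables with nonnegative correlations. By \eqref{eq:id} and Lemma~\ref{lem:unif}, w.h.p.\ we have throughout every cell
\begin{equation}\label{eq:matrix}
\big|u^i_s(p)/\|Q^0\|-(A^ip_i)_s\big|\le2\Lambda\|Q_i\eta_i\|/\|Q\|+n^{-2}.
\end{equation}
For a player and a pair $e=\{s<t\}$, put
\[
X_0=A_{st}-A_{tt},\qquad X_1=A_{ss}-A_{ts},\qquad X=\tfrac12(X_0+X_1),\qquad D=X_0-X_1.
\]
If she plays $q\mathbf 1_s+(1-q)\mathbf 1_t$, then $(Ap_i)_s-(Ap_i)_t=X_0-qD$. The variables $X$ and $D$ are independent, with variances $2-\rho_e^2/2$ and $2\rho_e^2$. They are also independent of the average of rows $s,t$ and of the other rows.

\begin{lem}\label{lem:apriori}
W.h.p.\ every cell that contains a near-equilibrium has $\rho\le\Lambda n^{-1/3}$.
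\end{lem}
\begin{proof}
Fix a cell and a pair $e$ with $\rho_e\ge1/n$. Call a player \emph{trapped} if $|X|\le\rho_e/4$ and $5\rho_e/2\le D\le7\rho_e/2$. When $m>2$, require also that the average of rows $s,t$ has positive entries and that all entries of the other rows are below $-1$.

Consider a near-equilibrium in the cell, and a trapped player for whom the right side of \eqref{eq:matrix} is at most $\rho_e/10$. She uses only $s$ and $t$. Since $X_0,-X_1\in[\rho_e,2\rho_e]$, she has $q\in[1/5,4/5]$. By Lemma~\ref{lem:F}(i), at most $C\omega_e\le C\rho_e^{-2}$ players can do this, and at most $C\Lambda^2\rho_e^{-2}$ players have a larger error in \eqref{eq:matrix}. Hence
\begin{equation}\label{eq:trap}
\#\{\text{trapped players}\}\le C\Lambda^2\rho_e^{-2}.
\end{equation}

By the independence noted above and Slepian's inequality, a player is trapped with probability at least $c\rho_e$. Chernoff's bound shows that w.h.p.\ there are at least $cn\rho_e$ trapped players for every cell and pair with $\rho_e>\Lambda n^{-1/3}$. This contradicts \eqref{eq:trap}.
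\end{proof}

Call the cells with $\rho\le\Lambda n^{-1/3}$ \emph{smooth}. In a smooth cell, Lemmas~\ref{lem:F}(ii) and~\ref{lem:unif} show that the right side of \eqref{eq:matrix} is $\tO(n^{-2/3})$, and that entries in the same row of $A^i$ differ by $\tO(n^{-1/3})$.

\subsection{The number of supports}
The \emph{pattern} of a profile is the list of the supports of the $p_i$.

\begin{prop}\label{prop:pat}
Fix $\delta>0$. W.h.p.\ the near-equilibria in each cell have at most $\exp((c_m+\delta)n^{2/3})$ patterns, and all of them satisfy the conclusion of Theorem~\ref{th1}(ii).
\end{prop}
\begin{proof}
Fix a smooth cell. A player is \emph{exceptional} if three of the numbers $A_{s1}$ lie in an interval of length $n^{-1/4}$, or if $\min(|X_0|,|X_1|)\le n^{-5/12}$ for some pair. This has probability $O(n^{-5/12})$.

The \emph{pair of a player} consists of the two strategies with the largest $A_{s1}$. In a near-equilibrium, a non-exceptional player uses only her pair. There are three cases.
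\begin{itemize}
\item If $X_0X_1>0$, her strategy is pure and is determined by the cell.
\item If $X_0>0>X_1$, she is \emph{forced}: she must use both strategies.
\item If $X_0<0<X_1$, she is \emph{flexible}: she has three possible supports.
\end{itemize}
If she mixes, then $q=q_0+o(1)$, where $q_0=X_0/D=1/2+X/D$.

For an interval $J\subset[0,1]$ and either sign,
\[
\pp(\pm D>0,\ q_0\in J)=(1+O(\rho_e^2))\,\frac{|J|\,\E D^+}{2\sqrt\pi},\qquad \E D^+=\frac{\rho_e}{\sqrt\pi}.
\]
On this event $A_{s1}-A_{t1}=\tO(n^{-1/3})$, apart from a set of negligible probability. The average of $A_{s1}$ and $A_{t1}$ has variance $1/2$, so it exceeds the other $m-2$ entries of the first column with probability $2\sqrt\pi\beta$. It follows that the expected number of forced players with pair $e$ and $q_0\in J$ is
\begin{equation}\label{eq:Me}
M_e|J|+O(n^{7/12}),\qquad M_e:=n\beta\rho_e/\sqrt\pi.
\end{equation}
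The same holds for flexible players.

Divide $[0,1]$ into $K$ equal intervals, with $K$ large and fixed. By Bernstein's inequality, w.h.p.\ in every smooth cell the actual numbers obey \eqref{eq:Me} for all these intervals, and there are $O(n^{7/12})$ exceptional players.

Given a pattern, let $r_e$ be the step function that equals, on each interval, the fraction of the corresponding flexible players who mix. There are at most $n^C$ choices of $(r_e)$. Since $\binom{F}{rF}2^{(1-r)F}\le\ee^{Fh(r)}$, each choice accounts for at most
\begin{equation}\label{eq:count}
\exp\Big(\sum_eM_eS(r_e)+O(n^{7/12})\Big)
\end{equation}
patterns. A near-equilibrium with such a pattern has $\omega_e\ge M_e(V(r_e)-3/K)-O(n^{7/12})$. As $V\ge1/6$, Lemma~\ref{lem:F}(iii) gives
\begin{equation}\label{eq:constraint}
\sum_eM_e^3V(r_e)\le(1+O(1/K))\frac{d\beta^2n^2}{2\pi}.
\end{equation}
By the definition of $\Theta$, H\"older's inequality and \eqref{eq:beta},
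\[
\sum_eM_eS(r_e)\le\Theta\binom m2^{2/3}\Big(\sum_eM_e^3V(r_e)\Big)^{1/3}\le(1+O(1/K))\,c_mn^{2/3}.
\]
Together with \eqref{eq:count}, this proves the first claim.

By \eqref{eq:constraint}, $M_e=O(n^{2/3})$, so $O(n^{2/3})$ players mix. It also gives $\rho=O(n^{-1/3})$. Lemma~\ref{lem:F}(iii) then yields $\sum_e\omega_e\ge cn^{2/3}$, so at least $cn^{2/3}$ players mix. Only exceptional players can use more than two strategies.
\end{proof}

\subsection{Equilibria with given supports}
B\'ezout's theorem would allow $\exp(Cn^{2/3}\log n)$ equilibria for each pattern, which is too many. We use the area formula instead.

\begin{prop}\label{prop:up}
For every $\delta>0$, w.h.p.\ $\log N_n\le(c_m+2\delta)n^{2/3}$.
\end{prop}
\begin{proof}
Let $\tau^i_s$ be independent centred normal variables with standard deviation $n^{-3m}$, and add $\tau^i_s$ to each payoff $a^i_{s,k}$ of the game. There are $O(n^m)$ payoffs, so their joint law changes by $o(1)$ in total variation. It therefore suffices to count the equilibria of the perturbed game. W.h.p.\ these are near-equilibria of the original game.

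Condition on the original arrays, and assume that the events above occur. Fix a smooth cell and a pattern counted in Proposition~\ref{prop:pat}. Let $\mathcal C$ be the set of profiles in the cell with this pattern. Choose $t_i$ in the support of each player, and use the $p_{is}$, for the other $s$ in her support, as coordinates. There are $O(n^{2/3})$ coordinates. Put $G_{is}=(u^i_s-u^i_{t_i})/\|Q^0\|$. By the area formula, the conditional expected number of equilibria in $\mathcal C$ is at most
\begin{equation}\label{eq:area}
\int_{\mathcal C}|\det G'(p)|\prod_i\varphi_i(G_i(p))\,dp,
\end{equation}
where $\varphi_i\le n^C$ is the density of $((\tau^i_{t_i}-\tau^i_s)/\|Q^0\|)_s$. Call the non-exceptional mixing players \emph{regular}. Each has one coordinate $q_i$, and $|D_i|\ge n^{-5/12}$.

\emph{The determinant.} The entry of $G'$ in row $(i,s)$ and column $(j,s')$ is zero if $j=i$. Otherwise it is
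\[
\langle a^i_s-a^i_{t_i},(z_{s'}-z_{t_j})Q_{ij}\rangle/\|Q^0\|.
\]
Define a matrix $\mathsf R$ by the same formula with $Q_i\bar\ell_j$ in place of $Q_{ij}$, now for all $j$ including $j=i$. Each $(z_{s'}-z_{t_j})\bar\ell_j$ is a combination of ratios of two variables, so $\mathsf R$ has rank at most $m^2$.

Since $Q_{ij}-Q_i\bar\ell_j=Q_{ij}\eta_j$, Lemmas~\ref{lem:F}(ii) and~\ref{lem:unif} show that the entries of $G'-\mathsf R$ with $j\ne i$ are $\tO(n^{-1})$. For a regular player with pair $\{s,t\}$,
\[
\big|(z_s-z_t)Q_i\bar\ell_i-(Q/z_t-Q/z_s)\big|\le\Delta^2|Q_i|,
\]
so her diagonal entry in $G'-\mathsf R$ is $-D_i+\tO(n^{-2/3})$. Her row therefore has norm $|D_i|+\tO(n^{-2/3})=(1+o(1))|D_i|$. The exceptional rows of $G'-\mathsf R$ have norm at most $1$, and the rows of $\mathsf R$ have norm $\tO(1)$.

Expand $\det G'$ by multilinearity in the rows. Terms with more than $m^2$ rows from $\mathsf R$ vanish. Hadamard's inequality gives
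\begin{equation}\label{eq:det}
|\det G'|\le n^C\prod_{i\text{ regular}}(1+o(1))|D_i|.
\end{equation}

\emph{The densities.} Iterating \eqref{eq:id} gives $Q_i=Q\bar\ell_i\sum_{l<10m}\eta_i^l+Q_i\eta_i^{10m}$. For a regular player, define
\[
f_i(q_i)=\Big\langle a^i_s-a^i_t,\ Q^0\bar\ell_i\sum_{l<10m}\eta_i^l\Big\rangle\Big/\|Q^0\|.
\]
This polynomial depends only on $q_i$. The same two lemmas give $f_i'=-D_i+\tO(n^{-2/3})$ on $[0,1]$. They also give $|G_i-f_i|\le b:=n^{-3m-1}/\|Q^0\|$ on $\mathcal C$. The number $b$ is less than $1/n$ times the standard deviation of $\varphi_i$. Hence
\[
\int_0^1\sup_{|y|\le b}\varphi_i(f_i(q)+y)\,dq\le\frac{1+o(1)}{|D_i|}.
\]

Combining this with \eqref{eq:det}, we bound \eqref{eq:area} by $(1+o(1))^{O(n^{2/3})}n^{O(n^{7/12})}=\exp(o(n^{2/3}))$, uniformly in the cell and the pattern. Summing over cells and patterns and applying Markov's inequality completes the proof.
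\end{proof}

\subsection{Construction of equilibria}
\begin{prop}\label{prop:low}
Let $r$ be measurable, with $r(q)=r(1-q)$ and with values in a compact subinterval of $(0,1)$. If $c'<c_m\Theta^{-1}S(r)V(r)^{-1/3}$, then w.h.p.\ $\log N_n\ge c'n^{2/3}$.
\end{prop}
\begin{proof}
Define $w$ and $M$ by
\begin{equation}\label{eq:wM}
M=\frac{n\beta}{\sqrt\pi\,w},\qquad w^2=mMV(r),\qquad\text{so that}\quad M^3=\frac{\beta^2n^2}{\pi mV(r)}.
\end{equation}
We apply Lemma~\ref{lem:fix} with $\mu=n\bar p$ and $\varepsilon=n^{-1/10}$. Put $\sigma=\varepsilon\log^2n$ and $\alpha=n^{-1/15}$. Then $\alpha^2$, $\sigma^2/\alpha$, $w^{-1/2}$ and $\sqrt n/w^2$ are all $o(\varepsilon)$.

\smallskip
\noindent\emph{Step 1: a random instruction.} We classify the players afresh, using the fields $U_s$. The pair $e=\{s<t\}$ of a player now consists of the two strategies with the largest $U_s(0)$. Let
\[
g=U_s-U_t,\quad D=\partial_{v_e}g(0),\quad X_0=wg(0)-\partial_{\mathbf 1_t-\bar p}\,g(0),\quad X_1=X_0-D,\quad q_0=X_0/D.
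\]
At the strategy $q\mathbf 1_s+(1-q)\mathbf 1_t$ we have
\begin{equation}\label{eq:L}
L_s-L_t=D(q_0-q)+\cD_\zeta g(0).
\end{equation}
A player is \emph{ordinary} if the first and third largest $U_s(0)$ differ by at least $w^{-3/4}$ (when $m>2$), and the derivatives at $0$ of orders $1,2,3$ of all her fields have norm at most $\log n$. She is \emph{exceptional} if she is not ordinary or if $\max(|X_0|,|X_1|)\le\alpha$.

A non-exceptional player has all her maximizers in her pair. For her, the last term of \eqref{eq:L} and the errors total at most $\sigma$. So $t$ is robust if $X_0<-\sigma$, and $s$ is robust if $X_1>\sigma$. Call her \emph{forced} if neither inequality holds, and \emph{flexible} if both hold. Forced players have $D\ge\alpha/2$, and flexible players have $D\le-\alpha$. We leave exceptional and forced players free. If exactly one inequality holds, we prescribe the corresponding pure strategy.

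Let $\E_0$ denote expectation for the field $g$ of a fixed pair, conditioned on $g(0)=0$. Under $\E_0$ the Hessian $\nabla^2g(0)$ is a nondegenerate centred Gaussian tensor. Let $\psi_e$ be the sign of the linear functional of the Hessian whose $\E_0$-covariance with $\partial_{v_f}^2g(0)$ is $1$ for $f=e$ and $0$ for $f\ne e$.

Fix a small $\delta>0$. Independently for each flexible player, prescribe the support $\{s,t\}$ with probability
\begin{equation}\label{eq:rule}
r(q_0)+\delta(1-2q_0)\psi_e.
\end{equation}
Otherwise prescribe $s$ or $t$, with equal probabilities. The term with $\delta$ will make the map $\cA$ invertible. The expression \eqref{eq:rule} is unchanged when $s$ and $t$ are exchanged, so the whole rule commutes with permutations of the strategies.

Call a player a \emph{mixer} if she is forced or has prescribed support $\{s,t\}$. Write $[q]$ for the point of $[0,1]$ nearest to $q$. Define a profile $p^0$ in which mixers play $q=[q_0]$, exceptional players play $\bar p$, and the others follow their instruction. The $p_i^0$ are independent and identically distributed.

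\smallskip
\noindent\emph{Step 2: the cumulants of $p^0$.} Let $\mathbf j$ list the derivatives of $g$ at $0$ of orders $1,2,3$. Let $F(q,\mathbf j)$ be bounded, and vanish unless $|Dq|\le\log^2n$. Then
\begin{equation}\label{eq:int}
n\,\E[F(q_0,\mathbf j);\ \text{ordinary with pair }e]=\sqrt\pi M\int_\R\E_0\big[|D|F(q,\mathbf j)\big]dq+O(Mw^{-1/2})\sup|F|.
\end{equation}
Indeed, a player fails to be ordinary with probability $O(w^{-3/2})$. On the relevant event $g(0)=\tO(1/w)$, so the joint density of $(g(0),\mathbf j)$ is $1+\tO(1/w)$ times its value at $g(0)=0$. The density of $g(0)$ at zero is $1/(2\sqrt\pi)$, and $dg(0)=|D|\,dq_0/w$. As in the proof of Proposition~\ref{prop:pat}, the pair is $e$ with conditional probability $2\sqrt\pi\beta+\tO(1/w)$. Since $n\beta/w=\sqrt\pi M$, this gives \eqref{eq:int}.

Up to a negligible error, $\E_0D^+=\E_0D^-=1/\sqrt\pi$. By \eqref{eq:int}, the expected number of mixers is $O(M)$, and that of exceptional players is $O(M(\alpha^2+w^{-1/2}))=o(\varepsilon M)$.

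Let $\phi_1=q$, $\phi_2=q(1-q)$ and $\phi_3=q(1-q)(1-2q)$. A mixer contributes $\phi_j(q)v_e^{\otimes j}$ to $\kappa_j$, plus $\mathbf 1_t$ when $j=1$. Under $\E_0$ the sign $\psi_e$ is symmetric and independent of $D$. Non-exceptional players with $D<0$ and $q_0\in(0,1)$ who are not flexible have $q_0$ within $\sigma/|D|$ of an endpoint. Omitting them changes the mean of $\kappa_2$ and $\kappa_3$ by $O(M\sigma^2/\alpha)$. Thus \eqref{eq:int} gives
\[
\E\kappa_j(p^0)=M\sum_ev_e^{\otimes j}\int_0^1(1+r)\phi_j\,dq+o(\varepsilon M),\qquad j=2,3.
\]
The main term is $w^2I$ for $j=2$, by \eqref{eq:wM}, and zero for $j=3$, by the symmetry of $r$. The standard deviations are $O(\sqrt M)$. By permutation symmetry $\E\kappa_1(p^0)=n\bar p$, with standard deviation $O(\sqrt n)$. Hence w.h.p.
\begin{equation}\label{eq:zero}
\cE(p^0,0)=o(\varepsilon).
\end{equation}

\smallskip
\noindent\emph{Step 3: linearization.} By \eqref{eq:L}, in a compliant pair every mixer plays
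\[
q=\big[q_0+(\cD_\zeta g(0)+O(w^{-1/2}))/D\big].
\]
Therefore $\phi_j(q)-\phi_j([q_0])$ equals $\mathbf 1_{\{0<q_0<1\}}\phi_j'(q_0)\cD_\zeta g(0)/D$, up to an error at most a constant times
\[
\frac{w^{-1/2}}{|D|}+\frac{\sigma^2}{D^2}+\frac{\sigma}{|D|}\mathbf 1_{\{\operatorname{dist}(q_0,\{0,1\})\le\sigma/|D|\}}.
\]
This bound does not depend on $(p,\zeta)$. By \eqref{eq:int}, its sum over the mixers has mean $O(M(w^{-1/2}+\sigma^2/\alpha))=o(\varepsilon M)$.

The linear terms have coefficients $\tO(1/\alpha)$, and $\alpha\sqrt w$ grows as a power of $n$. By \eqref{eq:int} and Chebyshev's inequality, their total contribution to $w^{-2}\kappa_j$ converges in probability, as a linear map of $\zeta$, to
\[
\mathcal B_j\zeta=\frac{\sqrt\pi}{mV(r)}\sum_ev_e^{\otimes j}\int_0^1\phi_j'(q)\,\E_0\Big[\Big(\mathbf 1_{\{D>0\}}-\mathbf 1_{\{D<0\}}\big(r(q)+\delta(1-2q)\psi_e\big)\Big)\cD_\zeta g(0)\Big]dq.
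\]
Here $g$ has the limiting covariance $2\ee^{-|x|^2/4}$.

Define $\bar x\in H$ by $\bar x\cdot v=\E_0[\partial_vg(0)\cD_\zeta g(0)]$ for $v\in H$. Then $\bar x$ is $x$ plus a linear function of $T$. Write $Y=\sum_ey_ev_e^{\otimes2}$. Gaussian regression and the independence of odd and even derivatives give
\[
\E_0[\mathbf 1_{\{\pm D>0\}}\cD_\zeta g(0)]=\pm C_1\,\bar x\cdot v_e,\qquad \E_0[\mathbf 1_{\{D<0\}}\psi_e\cD_\zeta g(0)]=C_2\,y_e,
\]
with $C_1,C_2>0$. The functions $r,\phi_1',\phi_3'$ are symmetric about $1/2$, and $\phi_2'=1-2q$. Consequently $\mathcal B_1\zeta=C_3\bar x$ and $\mathcal B_2\zeta=-C_4\delta Y$ with $C_3,C_4>0$, while $\mathcal B_3\zeta$ depends only on $\bar x$. The map
\[
\cA\zeta=(\mathcal B_1\zeta,\ \mathcal B_2\zeta,\ \mathcal B_3\zeta-T)
\]
is triangular in the coordinates $(\bar x,Y,T)$, and it is invertible.

Together with \eqref{eq:zero}, this shows that w.h.p.\ $\cE(p,\zeta)=\cA\zeta+o(\varepsilon)$ for all compliant pairs. By Lemma~\ref{lem:fix}, w.h.p.\ the random instruction is realized by an equilibrium.

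\smallskip
\noindent\emph{Step 4: counting.} Consider minus the logarithm of the conditional probability of the instruction, given the arrays. It is a sum of bounded terms, one for each flexible player. By \eqref{eq:int} and Chebyshev's inequality, w.h.p.\ it equals $\binom m2M(S_\delta+o(1))$, where
\[
S_\delta=\frac12\sum_\pm\int_0^1h\big(r(q)\pm\delta(1-2q)\big)\,dq.
\]
So w.h.p.\ the arrays are such that the realized instructions with this property have total conditional probability at least $1/2$. There are then at least $\exp(\binom m2M(S_\delta-o(1)))$ of them. Different instructions give different equilibria. Finally, $S_\delta\to S(r)$ as $\delta\to0$, and \eqref{eq:beta} and \eqref{eq:wM} give $\binom m2M=c_m\Theta^{-1}V(r)^{-1/3}n^{2/3}$.
\end{proof}

\subsection{Conclusion}
Replacing $r(q)$ by $(r(q)+r(1-q))/2$ preserves $V$ and does not decrease $S$, since $h$ is concave. By continuity, $\Theta$ is therefore also the supremum over the functions allowed in Proposition~\ref{prop:low}. Propositions~\ref{prop:up} and~\ref{prop:low} prove Theorem~\ref{th1}(i), and Proposition~\ref{prop:pat} proves (ii). \qed

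\section{Proof of Theorem \ref{th2}}\label{sec:p2}
The case $\gamma=0$ follows from Theorem~\ref{th1}, so let $m=2$ and $\gamma>0$. There is only one pair, and we write $\omega$, $\rho$ and $v$ without subscripts.

\subsection{The upper bound}
Adding a constant to the payoffs $\xi^i_{1,k}$ shifts only the indifference equation of player $i$. By Sard's theorem, almost surely all solutions of the indifference equations are nondegenerate, for every pattern. By B\'ezout's theorem, there are then at most $(3n)^k$ equilibria in which a given set of $n-k$ players use given pure strategies. Taking $k=n$ proves the upper bound for $\gamma\ge1$.

Let $\gamma<1$. For a generating function $Q$, let $P_+$ and $P_-$ be the orthonormal vectors obtained by normalizing $Q/z_2\pm Q/z_1$. Put $\bar\xi=(\xi^0_1-\xi^0_2)/\sqrt2$.

\begin{lem}\label{lem:max}
W.h.p., uniformly over all profiles,
\[
\langle\bar\xi,P_+\rangle^2+\langle\bar\xi,P_-\rangle^2\le(2+o(1))\log(n\rho).
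\]
\end{lem}
\begin{proof}
Restrict $(1+\omega)^{1/2}$ to a dyadic interval $[W,2W)$, and the mean $\lambda=\sum_ip_{i1}$ to one of $O(n/W)$ intervals of length $W$. We claim that the resulting pairs $(P_+,P_-)$ can be covered by $n^{o(1)}$ sets of diameter $1/\Lambda$.

Suppose first that $W\ge\Lambda^3$. Taylor's formula and $|Q|^2\le\ee^{-\Omega}$ give
\[
Q(\ee^{\ii\theta},1)=\ee^{\ii\lambda\theta-\omega\theta^2/2}+O(\omega|\theta|^3\ee^{-c\omega\theta^2}),\qquad|\theta|\le\pi.
\]
So $P_\pm$ are within $O(1/W)$ of Lipschitz functions of $(\lambda/W,\omega/W^2)$, and $O(\Lambda^2)$ sets suffice.

Suppose next that $W<\Lambda^3$. The normalizing factors are at least $cW^{-3/2}$ by \eqref{eq:tree}, so it is enough to know $Q$ within $\Lambda^{-10}$ in total variation. Group the players with $p_{i1}\le\Lambda^{-20}$ into batches whose totals $\sum p_{i1}$ lie in $[\Lambda^{-20},2\Lambda^{-20}]$, with at most one smaller batch. Replace each batch by one Bernoulli variable with the same mean. Do the same for the players with $p_{i2}\le\Lambda^{-20}$. The error is at most the sum of the squared totals, which is $O(\Lambda^{-14})$. What remains is a sum of $O(\Lambda^{26})$ Bernoulli variables, shifted by one of $\tO(1)$ integers. Lemma~\ref{lem:cover} now gives $\exp((\log\log n)^C)$ sets. This proves the claim.

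For a fixed pair, the left side in the lemma exceeds $(2+\delta)\log(n/W)$ with probability $(n/W)^{-1-\delta/2}$. Since $n/W\ge\sqrt n$, a union bound applies to one representative of each set. By Lemma~\ref{lem:unif}, the pairings vary by $O(1)$ within a set. Finally, $\rho\asymp1/W$ by Lemma~\ref{lem:F}(iv).
\end{proof}

We use the cells of Section~\ref{sec:p1}. The estimates \eqref{eq:matrix} and \eqref{eq:trap} did not use $\gamma=0$. Condition on $\xi^0$. The vectors $(\langle a^i_1-a^i_2,P_\pm\rangle/\sqrt2)$ are then independent, with identity covariance and common mean $\sqrt\gamma(\langle\bar\xi,P_\pm\rangle)$. A player is trapped when her vector lies in a certain rectangle, which has area at least $c\rho$ and is contained in a fixed bounded set. By Lemma~\ref{lem:max}, this has probability at least $\rho(n\rho)^{-\gamma-o(1)}$.

Since $n\rho\ge c\sqrt n$ and $\gamma<1$, Chernoff's bound gives w.h.p.\ at least $(n\rho)^{1-\gamma-o(1)}$ trapped players in every cell. By \eqref{eq:trap}, a cell that contains an equilibrium must satisfy
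\[
n\rho\le n^{2/(3-\gamma)+o(1)}.
\]

We have $|Q_i-Q/z_t|\le\Delta|Q_i|$. So Lemmas~\ref{lem:F}(ii) and~\ref{lem:unif} give $(u^i_1-u^i_2)/\|Q^0\|=X+O(\Lambda\rho)$ throughout a cell. A player with $|X|>\Lambda^2\rho$ thus has a pure strategy determined by the cell. The conditional density of $X$ is bounded, so w.h.p.\ each cell has only $k=\tO(n\rho)$ other players. The bound $(3n)^k$, summed over the cells, gives $\log N_n\le n^{2/(3-\gamma)+o(1)}$.

\subsection{The lower bound}
Fix $\nu\in(0,1/3)$ with $(1-\nu)(1-\gamma)<2\nu$. The supremum of $1-\nu$ over such $\nu$ is $2/(3-\min(\gamma,1))$. Put $w=n^\nu$. It suffices to show that w.h.p.\ $\log N_n\ge cn/w$. Choose $\delta\in(0,1)$ with
\begin{equation}\label{eq:nu}
(1-\nu)\big(1-\gamma(1-\delta)\big)<2\nu.
\end{equation}
Write $g=U^i_1-U^i_2=g_i+\sqrt\gamma\,g_0$, according to \eqref{eq:a}. Primes denote $\partial_v$, and all fields are evaluated at $0$. The variables $g_i$ and $g_i'$ are independent, with variances $2$ and $2+o(1)$.

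\smallskip
\noindent\emph{Choice of $\mu$.} We claim that w.h.p.\ there is $\mu=(\mu_1,n-\mu_1)$, depending only on $\xi^0$ and with $\mu_1\in n^{-1}\mathbb Z\cap[n/4,3n/4]$, such that
\begin{equation}\label{eq:mu}
\big|n\Phi(\sqrt{\gamma/2}\,g_0)-\mu_1\big|\le1,\qquad g_0'\le-2\sqrt{(1-\delta)\log(n/w)}.
\end{equation}
As a function of $\mu_1/w$, the variable $g_0$ is a smooth stationary Gaussian process. W.h.p.\ its first three derivatives are $O(\sqrt{\log n})$ for $0\le\mu_1\le n$.

Take points $\mu_1\in[n/3,2n/3]$ spaced $w\log n$ apart. Correlations between different points are smaller than every power of $n$. So the pairs $(g_0,g_0')$ at these points are independent, up to $o(1)$ in total variation. At each point, ask that $g_0$ be within $1/\log n$ of $\sqrt{2/\gamma}\,\Phi^{-1}(\mu_1/n)$, and that the second inequality in \eqref{eq:mu} hold with margin $1$. This has probability $(n/w)^{-1+\delta-o(1)}$, so w.h.p.\ it happens at some point.

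By the intermediate value theorem, a change of $O((\log n)^{-3/2})$ in $\mu_1/w$ then gives $n\Phi(\sqrt{\gamma/2}\,g_0)=\mu_1$, while $g_0'$ changes by $o(1)$. Rounding $\mu_1$ to the grid proves the claim.

\smallskip
\noindent\emph{The instructions.} Condition on $\xi^0$ and take $\varepsilon=1/\log n$. Write $\zeta=(xv,yv^{\otimes2},\tau v^{\otimes3})$, $X=wg$ and $D=g'$. If $p_{i1}=q$, then
\[
L_1-L_2=X+(\tfrac12-q)D+\big(xg'+\tfrac12yg''+\tfrac16\tau g'''\big).
\]
W.h.p.\ the derivatives are $O(\sqrt{\log n})$ for all players, so the last bracket and the errors total less than $1$.

The \emph{default} strategy of a player is $1$ if $X>0$, and $2$ otherwise. It is robust unless $|X|\le1+D/2$, which requires $D\ge-2$ and $X=\tO(1)$. By \eqref{eq:mu} and \eqref{eq:nu}, w.h.p.\ at most
\[
(n/w)^{1-\gamma(1-\delta)+o(1)}\le w^2n^{-c}
\]
players are in this situation. We leave them free.

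Both strategies are robust when $|X|<-D/2-1$. Let $N=\lfloor4w^2/3\rfloor$. For each sign, choose $N$ players with
\[
|g_i'|,\quad|g_i''\mp1|,\quad|g_i'''|,\quad|X/D\mp\tfrac14|\ \le\ \varepsilon^2,
\]
and prescribe the support $\{1,2\}$ to them. Such players exist w.h.p. Indeed, $g_0=O(1)$ by \eqref{eq:mu}, so these conditions have probability at least $1/\tO(w)$, and $n/w^3$ grows as a power of $n$.

Prescribe robust pure strategies to all remaining players, so that exactly $\lfloor\mu_1\rfloor-N$ of them use strategy $1$. By \eqref{eq:mu}, w.h.p.\ the default strategies miss this target by $\tO(\sqrt n+w^2)=o(n/w)$. On the other hand, w.h.p.\ at least $cn/w$ of the remaining players have $0<X<1$ and $D<-4$, and at least $cn/w$ have $-1<X<0$ and $D<-4$. These players may use either strategy. So there are at least $\exp(cn/w)$ such instructions.

\smallskip
\noindent\emph{Realization.} Put $D_0=\sqrt\gamma\,g_0'$, so that $|D_0|\asymp\sqrt{\log n}$, and put $\bar x=x+(yg_0''/2+\tau g_0'''/6)/g_0'$. In a compliant pair, the $2N$ chosen players use
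\[
q=\tfrac12\pm\tfrac14+\bar x\pm\frac{y}{2D_0}+O(\varepsilon^2).
\]
Insert these values into $\phi_1,\phi_2,\phi_3$. In the coordinates given by $v$, $v^{\otimes2}$ and $v^{\otimes3}$, we obtain
\[
\cE(p,\zeta)=\Big(\frac83\bar x,\ -\frac{2y}{3D_0},\ -\frac13\bar x-\tau\Big)+O(\varepsilon^2).
\]
The linear part $\cA$ has an inverse of norm $O(\sqrt{\log n})$. Hence $|\zeta-\cA^{-1}\cE(p,\zeta)|=o(\varepsilon)$, and Lemma~\ref{lem:fix} realizes every one of the instructions. This proves Theorem~\ref{th2}. \qed

\section{Summary and future work}\label{sec:sum}
For independent Gaussian payoffs and any fixed number of strategies, we have found the logarithm of the typical number of equilibria to first order. For two strategies, we have found how its exponent depends on the correlation between players.

Several questions remain. We have not treated non-Gaussian payoffs, or correlated players with three or more strategies. Theorem~\ref{th2} leaves the factor $n^{o(1)}$ undetermined. Finally, we have counted equilibria regardless of stability, and it would be interesting to know which of them, if any, an evolutionary or learning process selects.

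\section{Appendix: the multi-population replicator dynamics}\label{sec:app}
Consider $n$ infinite populations, and let $p_{is}$ be the frequency of strategy $s$ in population $i$. A group is formed by sampling one individual independently from each population. The mean payoff of an $s$-strategist from population $i$ is then \eqref{eq:u}. The replicator equations \cite{HS} read
\[
\dot p_{is}=p_{is}\Big(u^i_s(p)-\sum_tp_{it}u^i_t(p)\Big).
\]
A profile is a Nash equilibrium exactly when it is a rest point at which no absent strategy has a positive growth rate. Thus $N_n$ counts the rest points that cannot be invaded to first order.

Suppose now that $m=2$, that all populations have the same payoffs $a_{s,k}$, and that $p_i=(y,1-y)$ for every $i$. Let $a_j$ be the payoff of strategy $1$ minus that of strategy $2$ when $j$ opponents use strategy $1$. With $x=y/(1-y)$,
\[
u_1-u_2=(1-y)^{n-1}\sum_{j=0}^{n-1}\binom{n-1}{j}a_jx^j.
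\]
The sum is the polynomial studied in \cite{CDP}.

\begin{thebibliography}{99}
\bibitem{ACSZ} B. Amiet, A. Collevecchio, M. Scarsini and Z. Zhong. Pure Nash equilibria and best-response dynamics in random games. \emph{Math. Oper. Res.} 46, 2021.
\bibitem{BW} J. Berg and M. Weigt. Entropy and typical properties of Nash equilibria in two-player games. \emph{Europhys. Lett.} 48, 1999.
\bibitem{Bl} M. Blonski. Anonymous games with binary actions. \emph{Games Econ. Behav.} 28, 1999.
\bibitem{CDP} V. H. Can, M. H. Duong and V. H. Pham. Persistence probability of a random polynomial arising from evolutionary game theory. \emph{J. Appl. Probab.} 56, 2019.
\bibitem{CDP22} V. H. Can, M. H. Duong and V. H. Pham. On the expected number of real roots of random polynomials arising from evolutionary game theory. \emph{Commun. Math. Sci.} 20, 2022.
\bibitem{CDO} X. Chen, D. Durfee and A. Orfanou. On the complexity of Nash equilibria in anonymous games. \emph{Proc. STOC}, 2015.
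\bibitem{CDS} Y. Cheng, I. Diakonikolas and A. Stewart. Playing anonymous games using simple strategies. \emph{Proc. SODA}, 2017.
\bibitem{DKT} C. Daskalakis, G. Kamath and C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. \emph{Proc. FOCS}, 2015.
\bibitem{DP} C. Daskalakis and C. H. Papadimitriou. Approximate Nash equilibria in anonymous games. \emph{J. Econ. Theory} 156, 2015.
\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. \emph{Proc. STOC}, 2016.
\bibitem{DH16} M. H. Duong and T. A. Han. Analysis of the expected density of internal equilibria in random evolutionary multi-player multi-strategy games. \emph{J. Math. Biol.} 73, 2016.
\bibitem{DH23} M. H. Duong and T. A. Han. Random evolutionary games and random polynomials. arXiv:2304.13831.
\bibitem{Fo} R. M. Foster. The average impedance of an electrical network. In \emph{Reissner Anniversary Volume: Contributions to Applied Mechanics}, 1949.
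\bibitem{GT} C. S. Gokhale and A. Traulsen. Evolutionary games in the multiverse. \emph{Proc. Natl. Acad. Sci. USA} 107, 2010.
\bibitem{GoT} P. W. Goldberg and S. Turchetta. Query complexity of approximate equilibria in anonymous games. \emph{J. Comput. Syst. Sci.} 90, 2017.
\bibitem{HS} J. Hofbauer and K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{Mc} A. McLennan. The expected number of Nash equilibria of a normal form game. \emph{Econometrica} 73, 2005.
\bibitem{MB} A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. \emph{Games Econ. Behav.} 51, 2005.
\bibitem{RS} Y. Rinott and M. Scarsini. On the number of pure strategy Nash equilibria in random games. \emph{Games Econ. Behav.} 33, 2000.
\bibitem{SDH} Z. Song, M. H. Duong and T. A. Han. Equilibrium statistics and stability in random two-population and three-population evolutionary games. arXiv:2611.23223.
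\end{thebibliography}
\end{document}
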